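\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{\bf Remark}

\newcommand{\defn}{\coloneqq}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\TC}{\mathsf{TC}}
\newcommand{\DTC}{\mathsf{DTC}}
\newcommand{\tc}{\mathsf{tc}}
\newcommand{\dtc}{\mathsf{dtc}}
\newcommand{\pd}{p_{\mathsf{data}}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\epred}{\varepsilon_{\mathsf{pred}}}
\newcommand{\wh}{\widehat}

\title{A Short Proof of Dependence Adaptivity\\ in Diffusion Language Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhao and Cai (2026) constructed two randomized unmasking schedules that generate $L$ tokens in $K$ iterations with Kullback--Leibler (KL) error $\widetilde O(\TC/K)$ and $\widetilde O(\DTC/K)$. Here $\TC$ and $\DTC$ are the total correlation and dual total correlation of the data distribution. We give one short, self-contained proof of both guarantees, for the same schedules and an arbitrary mask predictor. Each schedule can be run by tossing one coin per token, and its error coefficient is the average of the coefficients attached to the two outcomes of the coin. The required estimates are linear, so they survive this averaging. We recover the $\TC$ bound exactly and slightly improve the $\DTC$ bound.
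\end{abstract}

\tableofcontents

\section{Introduction}

A diffusion language model (DLM) of the masked type starts from a sequence of $L$ blanks and fills them in over $K$ iterations \citep{austin2021,sahoo2024,shi2024}. In each iteration, a learned \emph{mask predictor} supplies a distribution for every blank given the tokens written so far. A batch of blanks is then filled by independent draws from these distributions. Taking $K\ll L$ saves most of the sequential work of autoregressive generation.

\subsection{Speed versus accuracy in parallel unmasking}

Independent draws cannot reproduce the dependence inside a batch, so even a perfect predictor leaves an error. Its size depends on the \emph{unmasking schedule}, the rule that selects the batches.

\paragraph{Prior theory.}
For uniformly random positions and balanced batch sizes, \citet{li2025} bounded the KL error by $O((\TC+\DTC)/K)$. \citet{chen2025} and \citet{lavenant2025} then computed the schedule-averaged error exactly, in terms of a sequence of average conditional entropies. The former also gave schedules, tuned with an upper estimate of $\TC$ or $\DTC$, whose error depends on just one of the two quantities. \citet{zhao2026} defined two schedules $\pi_\tc$ and $\pi_\dtc$ with random batch sizes that depend only on $K$ and $L$. They proved error bounds of order $\TC\log L/K$ and $\DTC\log L/K$, with explicit constants.

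\paragraph{Gap.}
The analysis of \citet{zhao2026} consists of four separate inductions. Two of them expand conditional correlations into subset entropies and evaluate the coefficients through several telescoping sums. The other two bound the solutions of nonlinear recurrences, with nested case distinctions for $\pi_\dtc$. This leads us to ask:
\begin{center}
\emph{Is there one elementary reason for both guarantees, including their constants?}
\end{center}

\subsection{Our contributions}

We show that there is. The two schedules are instances of one recursion that differ in a sign and in initial data. After each token joins a batch, this recursion tosses a coin to decide whether the batch closes. If $q$ is the probability of closing, the error coefficient $f$ satisfies
\[
f=qb+(1-q)a,
\]
where $b$ and $a$ are the coefficients after closing and after continuing. Two short inductions based on this identity treat both schedules at once, and neither involves an entropy. No telescoping sum is evaluated, and no inequality between $\TC$ and $\DTC$ is needed. The only outside facts we use are the chain rule for entropy, that conditioning reduces entropy, and the nonnegativity and convexity of KL divergence.

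\subsection{Related work}

\paragraph{Ingredients from earlier work.}
The schedules and the guarantees are due to \citet{zhao2026}. Our Lemma~\ref{lem:kl} is also known. It combines the separation of prediction error in \citet{li2025} with the error formula of \citet{chen2025} and \citet{lavenant2025}. The representation \eqref{eq:areas} of $\TC$ and $\DTC$ comes from \citet{chen2025}. We reprove these facts in a few lines. The recurrence \eqref{eq:Psi} for the normalizing constant appears in \citet{zhao2026}, where it serves to bound the coefficients. What we add is its reading as a coin toss, the averaging identity, and the linear inductions that follow.

\paragraph{Other adaptive samplers.}
Guarantees in terms of $\TC$, $\DTC$ or finer measures have been proved for $\tau$-leaping \citep{dmitriev2026,secchi2026}, and for Bernoulli and fixed-cardinality unmasking \citep{wainwright2026}. Some of these improve on the rates below in their dependence on the data. They concern different schedules, and we know of no other proof of the guarantees for $\pi_\tc$ and $\pi_\dtc$.

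\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, $x_U=(x_i)_{i\in U}$ and $x_{-i}=(x_j)_{j\ne i}$. Entropy is denoted by $H(\cdot)$. With a subscript, $H_n=\sum_{i=1}^n 1/i$ is a harmonic number, and $H_0=0$.

\section{Preliminaries}

Throughout, $X=(X_1,\dots,X_L)\sim\pd$ takes values in $\mathbb X^L$ for a finite vocabulary $\mathbb X$.

\paragraph{Unmasking process.}
A mask predictor is any family of distributions $\wh p_i(\cdot\mid x_U)$ on $\mathbb X$, where $U\subseteq[L]\setminus\{i\}$. The true conditional law of $X_i$ given $X_U=x_U$ is $p_i^\star(\cdot\mid x_U)$. A schedule $\pi$ draws an ordered partition $S=(S^{(1)},\dots,S^{(K)})$ of $[L]$ into nonempty batches, independently of the tokens. Let $M^{(j)}\defn S^{(j)}\cup\dots\cup S^{(K)}$ and $U^{(j)}\defn[L]\setminus M^{(j)}$ be the masked and revealed positions at the start of iteration $j$. Given $S$, the output has law
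\begin{equation}\label{eq:law}
p_{Y_\out^S}(x)=\prod_{j=1}^K\prod_{i\in S^{(j)}}\wh p_i(x_i\mid x_{U^{(j)}}),
\end{equation}
and its unconditional law is $p_{Y_\out}=\E_S[p_{Y_\out^S}]$. We call $\pi$ a \emph{random-order schedule} if, conditionally on all the batch sizes, $S$ is uniform among the ordered partitions with those sizes.

\paragraph{Prediction error.}
Following \citet{zhao2026}, let $\mathbb P\{\tau=j\mid S\}=|S^{(j)}|/L$ and put
\begin{equation}\label{eq:pred}
\epred(\pi)\defn\E_{X,S,\tau}\Bigg[\frac{L}{|M^{(\tau)}|}\sum_{i\in M^{(\tau)}}\log\frac{p_i^\star(X_i\mid X_{U^{(\tau)}})}{\wh p_i(X_i\mid X_{U^{(\tau)}})}\Bigg]\in[0,\infty].
\end{equation}

\paragraph{Information-theoretic measures.}
The total correlation and dual total correlation of $\pd$ are
\[
\TC\defn\sum_{i=1}^L H(X_i)-H(X),\qquad \DTC\defn H(X)-\sum_{i=1}^L H(X_i\mid X_{-i}).
\]

\section{Main results}

\subsection{Unmasking scheme}

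We write the two schedules of \citet{zhao2026} in a common notation. Each is specified by a sign $\sigma$, numbers $v_n$, and initial coefficients $f(1,n)$, for $n\in[L]$:
\[
\begin{array}{c|ccc}
 & \sigma & v_n & f(1,n)\\ \hline
\pi_\tc & -1 & n-1 & \mathbf 1\{n\ge2\}\\
\pi_\dtc & +1 & L-n+1 & (n-1)/(L-n+1)
\end{array}
\]
In both rows,
\begin{equation}\label{eq:v}
v_{n-1}=v_n+\sigma,\qquad v_nf(1,n)=n-1,\qquad f(1,1)=0.
\end{equation}
For $2\le k\le n\le L$, define
\begin{gather}
w_\ell(k,n)\defn\prod_{i=1}^{\ell-1}\frac{v_{n-i+1}\,f(k-1,n-i)}{1+v_{n-i-1}\,f(k-1,n-i-1)}\quad(1\le\ell\le n-k+1),
\qquad \Psi(k,n)\defn\sum_{\ell=1}^{n-k+1}w_\ell(k,n),\label{eq:w}\\
1+\sigma f(k,n)\defn\frac{1+v_{n-1}f(k-1,n-1)}{\Psi(k,n)}.\label{eq:f}
\end{gather}
In particular $w_1(k,n)=1$. Substituting either row of the table gives the corresponding weights and coefficients of \citet[Section~3.1]{zhao2026}, with $(k,n)$ in place of their $(K,L')$.

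The schedule $\pi(k,n)$ reveals $n$ masked positions in $k$ iterations. For $k=1$ it reveals them all. For $k\ge2$ it picks $\ell$ with probability $w_\ell(k,n)/\Psi(k,n)$, reveals a uniformly random set of $\ell$ masked positions, and continues with $\pi(k-1,n-\ell)$. The schedules $\pi_\tc$ and $\pi_\dtc$ are the two versions of $\pi(K,L)$. They are random-order schedules, because the size distributions depend on the masked set only through its cardinality.

\subsection{Theoretical guarantee}

\begin{theorem}\label{thm:tc}
Let $2\le K\le L$. For every $\pd$ and every mask predictor, $\pi_\tc$ satisfies
\[
\KL(\pd\,\|\,p_{Y_\out})\le\E_S\big[\KL(\pd\,\|\,p_{Y_\out^S})\big]\le\frac{H_{L-K+1}-1}{K+H_{L-K+1}-2}\,\TC+\epred(\pi_\tc).
\]
\end{theorem}

\begin{theorem}\label{thm:dtc}
Let $1\le K\le L$ with $K>H_{L-K}$. For every $\pd$ and every mask predictor, $\pi_\dtc$ satisfies
\[
\KL(\pd\,\|\,p_{Y_\out})\le\E_S\big[\KL(\pd\,\|\,p_{Y_\out^S})\big]\le\frac{H_{L-K}}{K-H_{L-K}}\,\DTC+\epred(\pi_\dtc).
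\]
\end{theorem}

These statements compare with the original ones as follows.
\begin{itemize}
\item \emph{TC bound.} Theorem~\ref{thm:tc} is Theorem~1 of \citet{zhao2026}.
\item \emph{DTC bound.} Their Theorem~2 assumes $K>H_{L-1}$ and has the coefficient $H_{L-1}/(K-H_{L-1})$. It follows from Theorem~\ref{thm:dtc}, since $H_{L-K}\le H_{L-1}$ and $x/(K-x)$ increases on $[0,K)$.
\end{itemize}

\section{Analysis}

We prove the two theorems together. In each, the first inequality is convexity of KL divergence, so only the second needs an argument. The four lemmas below are proved in Appendix~\ref{app}.

\paragraph{Step 1: Writing the KL error in terms of loads.}
Let $M$ be a uniformly random $m$-subset of $[L]$, and let $i$ be uniform in $M$. Put
\[
h_m\defn\E_{M,i}\big[H(X_i\mid X_{[L]\setminus M})\big],\qquad m\in[L].
\]
The index $i$ is uniform on $[L]$ and conditioning reduces entropy, so $h_1\le h_m\le h_L$. The chain rule along a uniformly random order gives $H(X)=\sum_m h_m$. Hence
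\begin{equation}\label{eq:areas}
\TC=\sum_{m=1}^L(h_L-h_m),\qquad\DTC=\sum_{m=1}^L(h_m-h_1),
\end{equation}
and all terms in both sums are nonnegative.

Define the \emph{load} $c_m$ of a schedule as the expected number of tokens drawn while exactly $m$ positions are masked:
\[
c_m\defn\E\sum_j|S^{(j)}|\,\mathbf 1\{|M^{(j)}|=m\}.
\]
The loads sum to the number of tokens. When tokens are revealed one at a time, every load equals one.

\begin{lemma}\label{lem:kl}
Every random-order schedule $\pi$ on $[L]$ satisfies
\[
\E_S\big[\KL(\pd\,\|\,p_{Y_\out^S})\big]=\sum_{m=1}^L(c_m-1)h_m+\epred(\pi).
\]
\end{lemma}

\paragraph{Step 2: Reducing the schedule to a coin toss.}
The next lemma is the core of the proof. It expresses the state $(k,n)$ through two states with one token fewer.

\begin{lemma}\label{lem:coin}
The definitions \eqref{eq:w}--\eqref{eq:f} give nonnegative weights. For all $1\le k\le n\le L$ we have $f(k,n)\ge0$, $1+\sigma f(k,n)\ge0$ and $f(n,n)=0$. For $2\le k<n$, put
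\begin{equation}\label{eq:short}
q\defn1/\Psi(k,n),\qquad f\defn f(k,n),\qquad a\defn f(k,n-1),\qquad b\defn f(k-1,n-1).
\end{equation}
Then the batch sizes of $\pi(k,n)$ can be generated as follows.
\begin{itemize}
\item With probability $q$, take a batch of size one, followed by the sizes of $\pi(k-1,n-1)$.
\item With probability $1-q$, take the sizes of $\pi(k,n-1)$ and increase the first by one.
\end{itemize}
Moreover,
\begin{align}
(1-q)(1+\sigma a)&=q\,v_nb,\label{eq:balance}\\
f&=qb+(1-q)a.\label{eq:avg}
\end{align}
\end{lemma}

\paragraph{Step 3: Controlling the loads.}
Write $c_m(k,n)$ for the loads of $\pi(k,n)$. By \eqref{eq:avg}, the coefficient is averaged with the same probabilities as the schedule, so linear relations between the two are inherited.

\begin{lemma}\label{lem:load}
For $1\le k\le n\le L$,
\[
\text{\rm(i)}\quad c_n(k,n)=1+v_nf(k,n),\qquad\qquad
\text{\rm(ii)}\quad\sigma\big(c_m(k,n)-1\big)\le f(k,n)\quad\text{for }1\le m<n.
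\]
\end{lemma}

Take $(k,n)=(K,L)$. Since $\sum_m(c_m-1)=0$, we may subtract any constant from all the $h_m$ in Lemma~\ref{lem:kl}. For $\pi_\tc$, part (ii) says that $1-c_m\le f(K,L)$ for $m<L$. By \eqref{eq:areas},
\begin{equation}\label{eq:tc}
\sum_m(c_m-1)h_m=\sum_{m<L}(1-c_m)(h_L-h_m)\le f(K,L)\,\TC.
\end{equation}
For $\pi_\dtc$, part (ii) says that $c_m-1\le f(K,L)$ for $m<L$. Part (i) gives the same for $m=L$, because $v_L=1$. Therefore
\begin{equation}\label{eq:dtc}
\sum_m(c_m-1)h_m=\sum_m(c_m-1)(h_m-h_1)\le f(K,L)\,\DTC.
\end{equation}

\paragraph{Step 4: Bounding the coefficient.}
Once their denominators are cleared, the desired bounds are also linear in $f$, and the same averaging proves them.

\begin{lemma}\label{lem:coef}
For $\pi_\tc$, let $\delta=1$ and $A(k,n)=H_{n-k+1}-1$. For $\pi_\dtc$, let $\delta=0$ and $A(k,n)=H_{L-k}-H_{L-n}$. Then, for $1\le k\le n\le L$,
\[
(k-\delta)f(k,n)\le A(k,n)\big(1+\sigma f(k,n)\big).
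\]
\end{lemma}

At $(k,n)=(K,L)$, under the respective hypotheses on $K$, this rearranges to
\[
f(K,L)\le\frac{H_{L-K+1}-1}{K+H_{L-K+1}-2}\quad\text{for }\pi_\tc,\qquad
f(K,L)\le\frac{H_{L-K}}{K-H_{L-K}}\quad\text{for }\pi_\dtc.
\]
Together with Lemma~\ref{lem:kl}, \eqref{eq:tc} and \eqref{eq:dtc}, this proves Theorems~\ref{thm:tc} and~\ref{thm:dtc}. \qed

\begin{remark}
For $\pi_\tc$, part (i) of Lemma~\ref{lem:load} gives $\sum_{m<L}(1-c_m)=(L-1)f(K,L)$, which forces equality in part (ii). Thus \eqref{eq:tc} is an equality, and we also recover the exact error formula of \citet{zhao2026} for this schedule.
\end{remark}

\section{Numerical example}

For $L=4$ and $K=2$, the definitions give the following exact values.
\[
\begin{array}{c|ccc}
 & \text{law of }|S^{(1)}|\text{ on }\{1,2,3\} & f(2,4) & (c_1,c_2,c_3,c_4)\\ \hline
\pi_\tc & (2,3,6)/11 & 5/11 & (6,6,6,26)/11\\
\pi_\dtc & (6,3,2)/11 & 7/11 & (2,6,18,18)/11
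\end{array}
\]
As Lemma~\ref{lem:load} predicts, the loads of $\pi_\tc$ never fall below $1-f=6/11$, and those of $\pi_\dtc$ never exceed $1+f=18/11$. The coefficient in Theorem~\ref{thm:tc} is $(H_3-1)/H_3=5/11$, so that bound is attained here.

\section{Discussion}

Both guarantees come from keeping the loads close to one on one side. A lower bound on the loads controls the error by $\TC$, and an upper bound controls it by $\DTC$. The logarithm arises because each coin toss contributes a term $1/v_n$ in Lemma~\ref{lem:coef}.

We have not addressed whether these schedules are optimal. The argument also relies on uniformly random positions, through Lemma~\ref{lem:kl}. It would be interesting to find a substitute for the loads when positions are chosen by the predictor's confidence.

\begin{thebibliography}{10}

\bibitem[Austin et~al.(2021)]{austin2021}
Austin, J., Johnson, D.~D., Ho, J., Tarlow, D., and van den Berg, R. (2021).
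Structured denoising diffusion models in discrete state-spaces. \emph{NeurIPS}.

\bibitem[Chen et~al.(2025)]{chen2025}
Chen, S., Cong, K., and Li, J. (2025).
Optimal inference schedules for masked diffusion models. arXiv:2511.04647.

\bibitem[Dmitriev et~al.(2026)]{dmitriev2026}
Dmitriev, D., Huang, Z., and Wei, Y. (2026).
Efficient sampling with discrete diffusion models: Sharp and adaptive guarantees. arXiv:2602.15008.

\bibitem[Lavenant and Zanella(2025)]{lavenant2025}
Lavenant, H. and Zanella, G. (2025).
Error bounds and optimal schedules for masked diffusions with factorized approximations. arXiv:2510.25544.

\bibitem[Li and Cai(2025)]{li2025}
Li, G. and Cai, C. (2025).
Breaking AR's sampling bottleneck: Provable acceleration via diffusion language models. \emph{NeurIPS}.

\bibitem[Sahoo et~al.(2024)]{sahoo2024}
Sahoo, S.~S., et al. (2024).
Simple and effective masked diffusion language models. \emph{NeurIPS}.

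\bibitem[Secchi and Zanella(2026)]{secchi2026}
Secchi, C. and Zanella, G. (2026).
Schedule optimization for tau-leaping in masked discrete diffusion. arXiv:2609.21960.

\bibitem[Shi et~al.(2024)]{shi2024}
Shi, J., Han, K., Wang, Z., Doucet, A., and Titsias, M.~K. (2024).
Simplified and generalized masked diffusion for discrete data. \emph{NeurIPS}.

\bibitem[Wainwright(2026)]{wainwright2026}
Wainwright, M.~J. (2026).
The data geometry of masking diffusion: Certified-optimal schedules via unmasking growth complexity. arXiv:2608.13520.

\bibitem[Zhao and Cai(2026)]{zhao2026}
Zhao, Y. and Cai, C. (2026).
Adaptation to intrinsic dependence in diffusion language models. arXiv:2602.20126.

\end{thebibliography}

\appendix
\section{Proof of main lemmas}\label{app}

\subsection{Proof of Lemma~\ref{lem:kl}}

For fixed $S$, \eqref{eq:law} gives
\[
\KL(\pd\,\|\,p_{Y_\out^S})=-H(X)+\sum_{j=1}^K\sum_{i\in S^{(j)}}\bigg(H(X_i\mid X_{U^{(j)}})+\E_X\log\frac{p_i^\star(X_i\mid X_{U^{(j)}})}{\wh p_i(X_i\mid X_{U^{(j)}})}\bigg).
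\]
Both terms in the bracket are nonnegative. Given the batch sizes, $M^{(j)}$ is a uniform set of its size, and $S^{(j)}$ is a uniform subset of $M^{(j)}$ of its size. In expectation over $S$ we may therefore replace $\sum_{i\in S^{(j)}}$ by $\frac{|S^{(j)}|}{|M^{(j)}|}\sum_{i\in M^{(j)}}$. The entropies then add up to $\sum_mc_mh_m$, and the logarithmic terms add up to \eqref{eq:pred}. Finally, $H(X)=\sum_mh_m$. \qed

\subsection{Proof of Lemma~\ref{lem:coin}}

We induct on $n$. For $k=1$ the claims are read off the table. For $k\ge2$, the right-hand sides of \eqref{eq:w}--\eqref{eq:f} involve only coefficients $f(k-1,m)$ with $m<n$, which are nonnegative. So the weights are well defined and nonnegative, $\Psi(k,n)\ge1$, and $1+\sigma f(k,n)>0$. If $k=n$, then $\Psi(n,n)=1$, and \eqref{eq:f} turns $f(n-1,n-1)=0$ into $f(n,n)=0$.

Let $2\le k<n$. Splitting off the first factor in \eqref{eq:w} gives $w_{\ell+1}(k,n)=w_2(k,n)\,w_\ell(k,n-1)$ for $1\le\ell\le n-k$. Thus the first batch has size one with probability $q$, and otherwise its size is distributed as one plus the first batch size of $\pi(k,n-1)$. Size $\ell+1$ in $\pi(k,n)$ and size $\ell$ in $\pi(k,n-1)$ are both followed by $\pi(k-1,n-1-\ell)$. This proves the description of the batch sizes.

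Summing over $\ell$ and using \eqref{eq:f} at $(k,n-1)$,
\begin{equation}\label{eq:Psi}
\Psi(k,n)-1=\frac{v_nb\,\Psi(k,n-1)}{1+v_{n-2}f(k-1,n-2)}=\frac{v_nb}{1+\sigma a}.
\end{equation}
Multiplying by $q(1+\sigma a)$ gives \eqref{eq:balance}. Now \eqref{eq:f}, \eqref{eq:v} and \eqref{eq:balance} yield
\[
1+\sigma f=q(1+v_{n-1}b)=q(1+\sigma b)+qv_nb=q(1+\sigma b)+(1-q)(1+\sigma a).
\]
This is \eqref{eq:avg}, and it shows that $f\ge0$. \qed

\subsection{Proof of Lemma~\ref{lem:load}}

We induct on $n$. If $k=n$, all loads equal one and $f(n,n)=0$. If $k=1<n$, then $c_n(1,n)=n$, which is (i) by \eqref{eq:v}. The other loads are zero, so (ii) reads $-\sigma\le f(1,n)$, which holds in both rows of the table.

Let $2\le k<n$, with the notation \eqref{eq:short}. Condition on the coin of Lemma~\ref{lem:coin} and apply the induction hypothesis. The load $c_n(k,n)$ is the mean size of the first batch, so \eqref{eq:v}, \eqref{eq:balance} and \eqref{eq:avg} give
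\[
c_n(k,n)-1=(1-q)\,c_{n-1}(k,n-1)=(1-q)(1+\sigma a+v_na)=v_n\big(qb+(1-q)a\big)=v_nf.
\]
A batch starts with $n-1$ masked positions only under the first outcome of the coin. Hence, by \eqref{eq:f},
\[
c_{n-1}(k,n)=q\,c_{n-1}(k-1,n-1)=q(1+v_{n-1}b)=1+\sigma f,
\]
which is (ii) for $m=n-1$. For $m\le n-2$ we have $c_m(k,n)=q\,c_m(k-1,n-1)+(1-q)\,c_m(k,n-1)$, and so
\[
\sigma\big(c_m(k,n)-1\big)\le qb+(1-q)a=f.\tag*{\qed}
\]

\subsection{Proof of Lemma~\ref{lem:coef}}

We induct on $n$. If $k=n$, both sides vanish. If $k=1<n$, both sides vanish for $\pi_\tc$. For $\pi_\dtc$ the claim is then $(n-1)/L\le A(1,n)$, which holds because $A(1,n)$ is a sum of $n-1$ terms, each at least $1/L$.

Let $2\le k<n$, with the notation \eqref{eq:short}. We have
\begin{equation}\label{eq:A}
A(k,n)-A(k-1,n-1)\ge0,\qquad A(k,n)-A(k,n-1)\ge1/v_n.
\end{equation}
Indeed, these two differences are $0$ and $\frac1{n-k+1}$ for $\pi_\tc$, and they are $\frac1{L-n+1}-\frac1{L-k+1}$ and $\frac1{L-n+1}$ for $\pi_\dtc$. Therefore
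\begin{align*}
(k-\delta)f&=q(k-1-\delta)b+(1-q)(k-\delta)a+qb\\
&\le q\,A(k-1,n-1)(1+\sigma b)+(1-q)\Big(A(k,n-1)+\frac1{v_n}\Big)(1+\sigma a)\\
&\le A(k,n)(1+\sigma f).
\end{align*}
The first line is \eqref{eq:avg}. The second uses the induction hypothesis twice and rewrites $qb$ by \eqref{eq:balance}. The third uses \eqref{eq:A}, the nonnegativity of $1+\sigma a$ and $1+\sigma b$, and \eqref{eq:avg}. \qed

\end{document}
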